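# The Worst-Case Cost of Grouping Priority Classes When Locating a Single Server

Claude

*Autonomous unpublished manuscript*

This paper determines how much can be lost by locating a mobile server with a model that has fewer priority classes than the dispatcher will use. Calls are assumed to be equally important and to share one travel speed, and priorities are assigned optimally at whichever location is chosen. Let $U=1/(1-\lambda/\lambda_{\max})$, where $\lambda_{\max}$ is the supremum of the feasible arrival rates. Three conclusions are reached. (a) The location obtained from one class is within a factor $(3+\sqrt{10})/2$ of optimal. This constant is best possible if the dispatcher has three or more classes. (b) For fixed $K\ge2$, the location obtained from $K$ classes and then operated with unlimited classes can be off by a factor of order $U^{(K-1)/(K^2-K+1)}$, and by no more. (c) On trees the exact exponent is $1/(2K+1/h_K)$, where $h_K=\min\{\frac12+\dots+\frac1K,\frac32\}$.

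## INTRODUCTION

Batta, Larson, and Odoni [2] extended the Stochastic Queue Median (SQM) model of Berman, Larson, and Chiu [4, 6] to several priority classes. They found that grouping all calls into one class usually changes the optimal location, and they left the proper number of classes as a subject for further study. Batta [1] later allowed the queueing discipline to depend on expected service times.

Coarse priorities have also been studied without a location decision. Beja and Sid [3] characterized the best assignment of customers to a given number of classes. Chen and Dong [5] and Liu, Lykouris, Shen, and Wierman [10] examined when two classes are nearly optimal in heavy traffic. These results concern the discipline. We know of no earlier worst-case bound on the *location* that a coarse model selects, although a location is much harder to revise than a dispatching rule.

We give matching bounds and examples for equally important calls, a common speed, and optimally assigned priorities. The results are as follows:

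1. No priority model improves on the SQM location, or on the Hakimi median [9], by more than a factor $c^*=(3+\sqrt{10})/2\approx3.08$. Instances on a triangle approach this factor.
2. No constant bound holds for the location obtained from $K\ge2$ classes when the dispatcher later uses more. Thus two classes can give an arbitrarily worse location than one. We find the exact order of the loss for every fixed $K$.
3. On trees the loss is smaller but still unbounded. We find its exact exponent, which is already forced by a single arc.

## FORMULATION

Calls belong to finitely many *types*. Type $i$ arrives at a node of a connected network in an independent Poisson stream of rate $\lambda_i$. Its nontravel service time has mean $w_i\ge0$ and finite variance. As in [2], the server returns to its home location $x$ after every call. We measure distance in round-trip time, so the mean service time is $S_i(x)=w_i+d(x,i)$. The outbound trip takes $d(x,i)/\beta$, where $\beta>1$.

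Choose the time unit so that $\lambda=\sum\lambda_i=1$, and let $E$ denote the $\lambda_i$-weighted sum over types. With $v$ the average nontravel variance, put

$$\rho(x)=ES(x),\quad \delta(x)=1-\rho(x),\quad W(x)=\tfrac12\big(ES(x)^2+v\big),\quad t(x)=E\,d(x,\cdot)/\beta .$$

We consider only *stable* locations, those with $\delta(x)>0$. A Hakimi median $m$ minimizes $t$, or equivalently maximizes $\delta$, and $\rho(m)=\lambda/\lambda_{\max}$.

A *$K$-class rule* partitions the types into $K$ ordered classes, some possibly empty. Priority is nonpreemptive, and each class is served in order of arrival. Let $C_k$ be the arrival rate of classes $k+1,\dots,K$, and let $L_k$ be $\delta(x)$ plus their load. By Cobham's formula [7], which is equation (7) of [2], the average response time is

$$t(x)+W(x)\sum_{k=1}^K c_k,\qquad c_k=\frac{C_{k-1}-C_k}{L_{k-1}L_k}.\tag{1}$$

We call $c_k$ the *cost* of class $k$. Let $D_K(x)$ be the least total cost of a $K$-class rule, and put $V_K=t+WD_K$. The subscript $\infty$ means that the number of classes is unrestricted. A minimizer of $V_K$ is denoted by $x_K$, so $x_1$ is the SQM location.

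In examples we do not normalize $\lambda$. Then (1) is $\lambda$ times the response time, and ratios are unaffected. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $K$.

## ANALYSIS

Order the types by mean service time at $x$. Let $L_x(C)$ be $\delta(x)$ plus the load of the longest calls of total rate $C$, splitting a type if necessary. This function is concave and piecewise linear, with $L_x(0)=\delta(x)$ and $L_x(1)=1$. The standard variational formula for a Lorenz curve gives

$$L_x(C)=\min_{s\ge0}\,\big[1-E\min(S(x),s)+sC\big].\tag{2}$$

The right side equals 1 for $C\ge1$.

Put $u=1/L_x(C)$ and $y=C/L_x(C)$. As $C$ falls from 1 to 0, the point $(u,y)$ traces a polygonal curve from $(1,1)$ to $(1/\delta(x),0)$, along which $y$ decreases. We call its points *cuts*. A class between cuts $(u_{k-1},y_{k-1})$ and $(u_k,y_k)$ costs $c_k=y_{k-1}u_k-y_ku_{k-1}$. Hence

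$$y_{k-1}(u_k-u_{k-1})\le c_k\le y_{k-1}u_k.\tag{3}$$

The first lemma is a version of the known optimality of threshold rules; compare [3].

**Lemma 1.** $D_K(x)$ is the least total cost over all cuts $1=C_0\ge\dots\ge C_K=0$. The minimum is attained without splitting a type. Also $D_\infty(x)=\int_0^1L_x(C)^{-2}\,dC$.

*Proof.* Every rule has $L_k\le L_x(C_k)$, so it costs at least as much as the corresponding cuts. Conversely, total cost is affine in the position of a cut along a segment of the curve. A cut inside a segment, together with any that coincide with it, can therefore be slid to a vertex or to another cut without increasing the cost. Repeating this gives a rule. Finally, by concavity each $c_k$ is at least $\int_{C_k}^{C_{k-1}}L_x^{-2}$, with equality for a single type. ■

In the next two lemmas, $a=S(z)$ and $b=S(x)$ are the mean service times of a random type at two stable locations.

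**Lemma 2.** Let $g,\kappa\ge1$. Suppose that $1-E\min(a,g\kappa s)\le g\,[1-E\min(b,s)]$ for all $s\ge0$. Then $D_K(x)\le g^2\kappa D_K(z)$ for every $K$.

*Proof.* By (2), $L_z(C)\le gL_x(\min(1,\kappa C))$. If the cuts $C_k$ are optimal at $z$, use the cuts $\min(1,\kappa C_k)$ at $x$. ■

**Lemma 3.**

(a) $E\min(b,s)-E\min(a,3s)\le(Eb-Ea)^+$ for all $s\ge0$.

(b) If $Eb\le Ea$, then $Eb^2\le2Ea^2$.

(c) If $Eb\le Ea$ and $E\min(b,s)>E\min(a,\kappa s)$ for some $s,\kappa>0$, then $\kappa<3$ and $\kappa Eb^2\le c^*Ea^2$.

*Proof.* See Appendix. ■

The constant arises from

$$c^*=\max_{\theta>0}\frac{\theta(\theta+1)}{1+(\theta-1)^2},\quad\text{attained at }\theta=\frac{2+\sqrt{10}}3.\tag{4}$$

Our cyclic examples use the following device to confine the stable locations.

**Lemma 4.** Consider a sequence of instances on a triangle $OYZ$ with unit arcs. Suppose the total rates at $O$ and $Y$ have positive limits, the total rate $\eta$ at $Z$ tends to zero, and $\delta(O),\delta(Y)$ are positive and $o(\eta)$. Then every stable location lies within $o(1)$ of $O$ or $Y$, and its $\delta$ is no larger than that node's.

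*Proof.* The rates at $O$ and $Y$ differ by $|\delta(O)-\delta(Y)|=o(\eta)$. A move of length $r$ from either node, toward $Z$ or at most halfway toward the other node, thus raises $\rho$ by at least $\eta r/2$. ■

## LOCATING WITH ONE CLASS

**Theorem 1.** Suppose calls are equally important and share one speed. If $x$ is an SQM location or a Hakimi median, then

$$V_K(x)\le c^*\min_zV_K(z)\qquad\text{for } K=1,2,\dots,\infty.$$

For each $K\ge3$ the constant is best possible for both choices of $x$.

*Proof.* Fix a stable $z$. We consider two cases.

*Case I: $\delta(x)\ge\delta(z)$.* Here $t(x)\le t(z)$, so we may assume $W(x)>0$. Put $\kappa_0=c^*\min\{1,W(z)/W(x)\}$. By Lemma 3(b), $\kappa_0>1$.

If the hypothesis of Lemma 3(c) holds for $\kappa$, then $\kappa<c^*$ and $\kappa W(x)\le c^*W(z)$, so $\kappa\le\kappa_0$. Hence Lemma 2 applies with $g=1$ and every $\kappa>\kappa_0$. It gives $W(x)D_K(x)\le c^*W(z)D_K(z)$.

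*Case II: $\delta(x)<\delta(z)$.* Now $x$ is an SQM location. If $\delta(z)\ge1/3$, then

$$V_K(x)\le V_1(x)\le V_1(z)\le t(z)+3W(z)\le3V_K(z).$$

So assume $\delta(z)<1/3$, and put $\Delta=\delta(z)-\delta(x)$ and $g=\delta(z)/\delta(x)$. Since $t(x)>t(z)$ and $V_1(x)\le V_1(z)$, we have $g\le W(z)/W(x)$. This is at most 2, by Lemma 3(b) with the locations exchanged. Lemma 3(a) gives

$$1-E\min(a,3s)\le1-E\min(b,s)+\Delta\le g\,[1-E\min(b,s)].$$

Lemma 2 with $\kappa=3/g$ now yields $W(x)D_K(x)\le3W(z)D_K(z)$.

It remains to show that $t(x)\le3t(z)$. Otherwise $E\,d(z,\cdot)<\Delta/2$, and so $d(x,z)<2\Delta$. As $(a-b)^+$ is at most both $d(x,z)$ and $d(z,\cdot)$, its mean square is at most $\Delta^2$. Minkowski's inequality gives $\sqrt{2W(z)}\le\sqrt{2W(x)}+\Delta$. Since $\sqrt{2W(x)}\ge\rho(x)>2/3$,

$$1+\Delta/\delta(x)=g\le(1+3\Delta/2)^2.$$

Thus $1/\delta(x)\le3+9\Delta/4$, which contradicts $\delta(x)<1/3-\Delta$.

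*Sharpness.* Take $\theta$ from (4), let $n\to\infty$, and place the types of Table I on the unit triangle. Choose $\lambda_1,\lambda_2$ so that $\delta(O)=3n^{-4}$ and $\delta(Y)=n^{-4}$. Both rates tend to $1/\theta$.

TABLE I. The extremal instance. Nontravel times are constant.

| Type | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Node | $O$ | $Y$ | $Z$ | $O$ | $Z$ |
| Nontravel time | 0 | $\theta-1$ | 0 | $\theta$ | $n^2-1$ |
| Rate | $\lambda_1$ | $\lambda_2$ | $1/n$ | $1/n$ | $n^{-5}$ |

We have $W(O)/W(Y)\to\theta^2/(1+(\theta-1)^2)<3$. By Lemma 4, the Hakimi median is $O$ and the SQM location lies within $o(1)$ of $O$. At either point $L_x(C)\le(1+o(1))(n^{-3}+\theta C)$, so $D_K(x)\ge(1-o(1))n^3/\theta$.

At $Y$, the classes $\{1,2,3\},\{4\},\{5\}$ cost $O(n)$, $(1+o(1))n^3/(\theta+1)$ and $O(n^2)$, respectively. Travel times are bounded. By (4), $V_K(x)/V_K(Y)\ge c^*-o(1)$. ■

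## LOCATING WITH SEVERAL CLASSES

Let $R_K(U)$ be the supremum of $V_\infty(x_K)/\min_zV_\infty(z)$ over all minimizers $x_K$ and all instances with $\lambda/\lambda_{\max}\le1-1/U$ and positive optimal value. Theorem 1 gives $R_1(U)\le c^*$.

**Theorem 2.** For equally important calls with one speed, and each fixed $K\ge2$,

$$R_K(U)\asymp U^{(K-1)/(K^2-K+1)}.$$

The lower bound holds on a triangle.

The examples for this theorem and the next have a common form, which we call a *ladder*. Take a unit arc $OY$, *marks* $\mu_1<\dots<\mu_p=U$ with $\mu_1\to\infty$, and times $4\le w_1<\dots<w_{p-1}$. In both sequences, consecutive ratios are at least 4.

- *Long type* $i$ arises at $O$, with constant nontravel time $w_i$ and rate $(1/\mu_i-1/\mu_{i+1})/w_i$.
- Two *short types* arise at $O$ and $Y$, with constant nontravel times 0 and 2. Their rates are chosen so that $\delta(O)=1/U$ and $\delta(Y)$ has a prescribed value in $[0,1/U)$. Both rates tend to $1/3$.

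A cut is *at* $\mu_i$ if it immediately precedes long type $i$. At such a cut $L_x\asymp1/\mu_i$ for every stable $x$. The long rates decrease geometrically, so

$$\text{a class from }\mu_i\text{ to }\mu_j\text{ costs }\asymp\mu_j/w_i\qquad(i<j).\tag{5}$$

A class that contains the short type at $Y$ and ends at $\mu_j$ costs $\asymp\mu_j$. For the class containing the longest type, replace $\mu_j$ by $1/\delta(x)$.

If $w_1$ and all consecutive ratios tend to infinity, (5) is an asymptotic equality. The class of all types before $\mu_j$ then costs $(2/3+o(1))\mu_j$.

Intuitively, moving toward $Y$ reduces $W$ but uses up spare capacity. A $K$-class model accepts this trade, because its cost is dominated by early classes that hardly depend on spare capacity. Finer priorities remove that cost and leave the delay of the longest calls exposed.

*Proof of Theorem 2.* The upper bound is proved in the Appendix.

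For the lower bound, let $p=K^2-K+1$ and $\mu_i=Bn^i$, where $B$ is a large constant and $n\to\infty$. Put $w_i=Bn^i$ if $K$ divides $i$, and $w_i=n^i$ otherwise. Complete the arc to a unit triangle, and add at $Z$ a third short type with nontravel time 0 and rate $n^{-2}$. Adjust the other short rates so that $\delta(O)=1/U$ and $\delta(Y)=n^{1-K}/U$. Lemma 4 applies.

At $Y$, the cuts $\mu_K,\mu_{2K},\dots,\mu_{(K-1)K}$ give $D_K(Y)\le(2B/3+K)n^K$ for large $n$.

Near $O$, suppose an optimal rule costs less than $(2B/3-1)n^K$. Let $P_j$ be the index of the mark at which class $j$ ends, with $P_j=0$ if some short type remains. Then $P_K=p$. By (5) and the estimates following it:

- $P_1\le K-1$;
- $P_{j+1}\le P_j+K$;
- $P_{j+1}\le P_j+K-1$ unless $K$ divides $P_j$.

Induction gives $P_j\le j(K-1)$ for $j\le K$. Indeed, if $K$ divides $P_j$ and $j<K$, then $P_j\le(j-1)K$, so $P_{j+1}\le jK\le(j+1)(K-1)$. Thus $P_K<p$, a contradiction.

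Now $W(O)-W(Y)\to2/3$, while $W(Y)\le p$ for large $n$, whatever $B$ is. For large $B$, therefore, $x_K$ lies near $Y$. There the longest type alone contributes $\gtrsim n^K$ to $D_\infty$, whereas $D_\infty(O)\lesssim n$. The ratio is $\gtrsim n^{K-1}$, and $U=Bn^{K^2-K+1}$. ■

## IMPROVEMENT FOR TREES

Let $R_K^{\rm tree}(U)$ be the same supremum over tree networks. Write $H_r=1+\frac12+\dots+\frac1r$ and $h_K=\min\{H_K-1,3/2\}$.

**Theorem 3.** For equally important calls with one speed, and each fixed $K\ge2$, put $\alpha=1/(2K+1/h_K)$. Then, as $U\to\infty$,

$$U^{\alpha-o(1)}\le R_K^{\rm tree}(U)\lesssim U^{\alpha}.$$

The lower bound holds on a single arc.

TABLE II. Exponent of $U$ in the worst-case loss.

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| All networks | 0 | 1/3 | 2/7 | 3/13 | 4/21 | 5/31 | $(K-1)/(K^2-K+1)$ |
| Trees | 0 | 1/6 | 5/36 | 13/116 | 77/830 | 29/368 | $3/(6K+2)$ |

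*Proof.* The upper bound is proved in the Appendix. We prove the lower bound in three steps.

*The instance.* Write $h=h_K$. Put $\sigma_1=h$, $\sigma_K=0$, and $\sigma_r=\max\{h+1-H_r,\zeta\}$ for $1<r<K$. Choose $\zeta\in[0,1]$ so that

$$\sum_{r=2}^{K-1}\sigma_r=K-1-2h.$$

For $K\le6$, $\zeta=0$ works, by the identity $\sum_{j=1}^{r-1}(H_r-H_j)=r-H_r$. For $K\ge7$, the sum runs from $2.35$ to $K-2$ as $\zeta$ runs from 0 to 1, so it takes the required value $K-4$.

The sequence $\sigma_r$ is nonincreasing, $\sigma_2\le1$, and

$$2(h-\sigma_r)+\sum_{j=2}^{r-1}(\sigma_j-\sigma_r)\le r-1\qquad(2\le r\le K).\tag{6}$$

For $r<K$ this follows from $\sigma_j-\sigma_r\le H_r-H_j$ and the same identity. For $r=K$ it is an equality.

Fix $\tau\in(0,1)$ and define

$$b_r=1+\tau(2h-\sigma_r),\qquad \ell_k=b_K+\dots+b_{K-k+1},\qquad U=n^{\ell_{K-1}+1}.$$

Build a ladder with $\mu_1=n$ in which $n^{\ell_k}$ and $n^{\ell_k+1}$ are consecutive marks for $1\le k<K$. Let all other consecutive ratios lie in $[4,16]$. Put $w_i=\mu_{i+1}/n$ and $\delta(Y)=0$. The point at distance $\varepsilon$ from $Y$ then has $\delta=\varepsilon/U$.

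The *successor* of a cut is the next mark; it is $n$ if some short type remains. By (5), a class ending at $\mu$ costs $\asymp n\mu/\mu^+$, where $\mu^+$ is the successor of its initial cut.

*A reference solution.* The *reference cuts* are at $n^{\ell_1},\dots,n^{\ell_{K-1}}$. At $\varepsilon_0=n^{-\tau h}$, their classes cost $\asymp n^{b_K},\dots,n^{b_1}$, in that order.

For $1\le k<K$, let $\Phi_k(\varepsilon)$ be $t$ plus $W$ times the cost of the first $k$ reference classes. Along the arc, $W\asymp1$ and $dW/d\varepsilon=(1+2\varepsilon)/3+o(1)$. The logarithmic derivative of $L_x$ at each reference cut is $o(1)$, and so is $dt/d\varepsilon$. Hence $\Phi_k'\asymp n^{b_K}$ on $(0,1]$.

Take an optimal location $\varepsilon$ and optimal cuts that split no type. Suppose the first $k$ cuts are the reference cuts, and let $r=K-k$. Comparison with the reference solution at $\varepsilon_0$, where $\varepsilon_0n^{b_K}=n^{b_1}$, shows that

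$$\text{each remaining class costs }\lesssim n^{b_r},\qquad \varepsilon\lesssim n^{-\tau\sigma_r}.\tag{7}$$

This also holds for $k=0$.

*Every optimal cut is a reference cut.* Suppose $r\ge2$ and cut $k+1$ differs from the reference cut. It cannot come later, since class $k+1$ would then cost $\gtrsim n^{b_r+1}$. So it comes earlier.

Write the successor of cut $K-j$ as $n^{\ell_{K-j}-q_j}$. Then $q_{r-1}\ge0$. If $2\le j<r$ and $q_j\ge0$, then by (7) the next cut has exponent at most

$$\ell_{K-j+1}-q_j-[1-\tau(\sigma_j-\sigma_r)]+o(1).$$

The bracket is at least $1-\tau$, so this cut also precedes its reference cut. Its successor is either within a factor 16 of it or at most $n^{\ell_{K-j}+1}$. Therefore $q_{j-1}\ge0$ and

$$q_{j-1}\ge\min\{q_j+1-\tau(\sigma_j-\sigma_r),\ b_j-1\}-o(1).$$

Since $b_j-1\ge\tau(2h-1)$, iteration and (6) give $q_1\ge\tau(2h-2\sigma_r-1)-o(1)$. The last class then costs

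$$\asymp n^{2+q_1}/\varepsilon\ \ge\ n^{b_r+1-\tau-o(1)},$$

contrary to (7).

Thus (7) holds with $r=1$, and $\varepsilon\lesssim n^{-\tau h}$. The longest type contributes $\gtrsim n^{1+\tau h}$ to $D_\infty(x_K)$, whereas $D_\infty(O)\lesssim n\log n$. Finally,

$$\log_nU=K+\tau(2hK-K+1),$$

which tends to $2hK+1$ as $\tau\to1$. The lower bound follows. ■

## CONCLUDING REMARK

The model in [2] also allows unequal importance and a prescribed priority order. If the weight per call lies in $[1,\omega]$, the weighted objective lies between the unweighted one and $\omega$ times it. Theorem 1 then holds with the factor $c^*\omega$.

Linear growth in $\omega$ is unavoidable. On a unit arc, place type 1 at $Y$ with rate $1-2\varepsilon$ and no nontravel time. Place type 2 at $O$ with rate $1-\varepsilon$ and nontravel time of mean $\varepsilon/(1-\varepsilon)$ and variance 3. For small $\varepsilon$, both $t$ and $W/\delta$ increase away from $O$, so $O$ is the SQM location. There type 1 waits $\gtrsim1/\varepsilon$ under every rule. At the midpoint, with type 1 first, the two delays are $O(1)$ and $O(1/\varepsilon)$. Giving type 1 weight $\omega$ produces a ratio $\gtrsim\omega$ as $\varepsilon\to0$.

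The freedom to reassign priorities is also necessary. If type 1 must come first in this example, type 2 waits $\asymp\varepsilon^{-2}$ at $O$, and the ratio is unbounded even with equal weights. We have not treated class-dependent speeds.

## APPENDIX

**Proof of Lemma 3.** We use the usual dual method for moment problems. The case $x=z$ is immediate. Otherwise scale so that $d(x,z)=1$. Then $|a-1|\le b\le a+1$, and consequently $2\min(a,1)\ge1+a-b$.

(a) If $s'\ge s+1$, then $(a-s')^+\le(b-s)^+$, so

$$\min(b,s)-\min(a,s')\le b-a.\tag{8}$$

If $s\le1/2$, then $\min(a,2s)\ge2s\min(a,1)$, so

$$\min(b,s)-\min(a,2s)\le s(b-a).\tag{9}$$

Use (8) with $s'=3s$ when $s\ge1/2$, and (9) otherwise.

(b) Let $\varphi=\gamma(a^2-a+b)-b^2$ with $\gamma>1$. If $E\varphi\ge0$, then $Eb^2\le\gamma Ea^2$. The function $\varphi$ is concave in $b$. On the boundaries $b=1-a$, $b=a-1$ and $b=a+1$ it equals, respectively,

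$$(\gamma-1)b^2,\qquad(\gamma-1)b^2+2\gamma b,\qquad(\gamma-1)(a^2+1)-2a.$$

All three are nonnegative for $\gamma=2$.

(c) By (a), $\kappa<3$. By (b), we may assume $\kappa>3/2$. Put $s'=\kappa s$.

*Case I: $s'\le1$.* The hypothesis gives $\kappa E\min(a,1)<1$. Since $E\min(a,1)\ge1/2$, we have $\kappa<2$. With $\gamma=3/\kappa$, it suffices to show that

$$\Psi=\gamma a^2-b^2-\tfrac94(a-b)+\kappa\min(a,1)-1\ge0.$$

By concavity in $b$, only the boundaries need checking.

- If $b=a-1$, then $\Psi\ge\gamma+\kappa-13/4\ge2\sqrt3-13/4>0$.
- If $b=a+1$ and $a\ge1$, then $\Psi\ge\kappa+1/4-\kappa/(3-\kappa)>0$.
- If $b=1\pm a$ and $a\le1$, then $\Psi\ge(\gamma-1)a^2-(5/2-\kappa)a+1/4$. This is nonnegative because $(5/2-\kappa)^2\le1-\frac32(\kappa-\frac32)\le\gamma-1$.

*Case II: $s'>1$.* Put $\theta=1/(\kappa-1)$. By (8) and (9), $1/2<s<\theta$. Take $\gamma=c^*/\kappa=c^*\theta/(\theta+1)$ and $\nu=2\gamma/\min(1,3-\kappa)$. The hypotheses give $E[(b-s)^+-(a-s')^+]<0$. So it suffices to show that

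$$\Psi=\varphi+\nu\,[(b-s)^+-(a-s')^+]\ge0.$$

First, $\varphi\ge0$ whenever $b\le\theta$. In that range $\gamma\ge c^*b/(b+1)$, and $a^2-a+b$ is at least

- $b^2$, for $b\le1/2$;
- $b-\frac14\ge b(b+1)/3$, for $1/2\le b\le3/2$;
- $1+(b-1)^2\ge b(b+1)/c^*$, for $b\ge3/2$, by (4).

Second, convexity and $1/s<\min(\kappa,2)$ give, for $1\le a\le s+1$,

$$\nu(a-s')^+\le\nu(a-1)(1/s+1-\kappa)\le2\gamma(a-1).\tag{10}$$

Since $\Psi$ is concave in $b$ on each side of $s$, four lines need checking.

(i) $b=1-a$. Here $\Psi\ge\varphi\ge0$.

(ii) $b=a-1$. For $b\le s$, use (10) and $\varphi\ge2\gamma b$. For $b\ge s$, the bracket is constant and $\varphi$ increases.

(iii) $b=a+1$. Along this line $\varphi$ has slope at least $-2$ and is nonnegative for $b\le\max(1,\theta)$. As $\nu\ge2$, this settles $a\le s'$. For $a>s'$ the bracket is at least $(\kappa+1)/2$, so the second term of $\Psi$ is at least $(\kappa+1)/(3-\kappa)$. Meanwhile $\varphi\ge-1/(\gamma-1)\ge-\kappa/(3-\kappa)$.

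(iv) $b=s$. For $a\le s'$, $\Psi=\varphi\ge0$. Let $a>s'$. If $s\le3/2$, then (10) gives

$$\Psi\ge\gamma(a^2-3a+2+s)-s^2\ge\gamma(s-\tfrac14)-s^2\ge0.$$

If $s>3/2$, then $\nu=2\gamma$ and $\partial\Psi/\partial a=\gamma(2a-3)>0$. ■

**Proof of the upper bounds in Theorems 2 and 3.** Let $x=x_K$, and take $U=1/\delta(m)$. If $U\le2$, then $V_\infty(x)\le V_1(m)\le2V_\infty(m)$, and Theorem 1 bounds the ratio. Assume $U>2$.

At stable locations, $W\ge1/8$ and $t<1$. Two stable locations are at distance $d<2$, and their values of $W$ differ by at most $2d$. Put

$$W=W(x),\quad f=D_\infty(m),\quad F=D_K(x),\quad\Gamma=F/f,\quad M=fW,\quad R=D_\infty(x)/f.$$

By Theorem 1 it suffices to bound $R$. We may assume that $R$, and hence $\Gamma\ge R$, exceeds a large constant. Let $(u_k,y_k)$ be optimal cuts at $x$, with costs $c_k$, and write $u_K=gU$. All cut coordinates below refer to the curve $y(u)$ at $x$.

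*Step 1: the curve at $x$.* Where $L_x(C)\ge1/U$, we have $L_m(C)\le1/U+L_x(C)+2C\le4L_x(C)$. Since $f\ge C/L_m(C)^2$,

$$y\le16f/\min(u,U).\tag{11}$$

The part of the integral $D_\infty(x)$ with $u\le U$ is at most $16f$. The rest equals $Uy(U)+2\int_U^{gU}y\,du$. It follows from (11) that $g>R/128$ and $\int_{RU/128}^{gU}y\,du\ge Rf/4$. By (3),

$$\sum_{k:\,u_k\ge RU/128}c_k\ge Rf/4.\tag{12}$$

*Step 2: competing locations.* Let $z_1=m$. On a tree, also let $z_\varepsilon$ lie a fraction $\varepsilon\in(0,1]$ of the way from $x$ to $m$. On other networks only $\varepsilon=1$ is used. Distances are convex along tree paths [8], so in both cases

$$d(x,z_\varepsilon)\le2\varepsilon,\qquad\delta(z_\varepsilon)\ge\max\{\delta(x),\varepsilon/U\}.$$

For $z=z_\varepsilon$ we have $L_x(C)\le L_z(C)+2\varepsilon C$ and $C\le L_z(C)$. Hence

$$1/L_z(C)\le\min\{3u,\ u(1+6\varepsilon y),\ U/\varepsilon\}.\tag{13}$$

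In particular, a class with $u_k\ge6U/\varepsilon$ costs at most $c_k/2$ at $z_\varepsilon$. On the other hand, $t(z_\varepsilon)\le t(x)$, so the optimality of $x$ gives

$$D_K(z_\varepsilon)\ge F/(1+4\varepsilon/W).\tag{14}$$

*Step 3: regrouping.* Let $r=K-k$. We claim that the calls after cut $k$ can be put into $r$ classes whose total cost at $z_\varepsilon$ is

$$\lesssim(y_kf^{r-1}U/\varepsilon)^{1/r}+f/\varepsilon,\tag{15}$$

with the last term absent if $r=1$.

The case $r=1$ follows from (13). Otherwise let $A$ be the larger of $f$ and the first term of (15). From a cut $(u,y)$, place the next at abscissa $\max\{u,\min(U,A/y)\}$. The new class costs $\lesssim A$, and by (11) the new ordinate is $\lesssim f/U+yf/A$. After $r-1$ such steps, the last class costs $\lesssim f/\varepsilon+A$. This proves (15).

Take $k=0$ and $\varepsilon=1$, and use (14) and $f\le U$. We obtain

$$\Gamma^Kf\lesssim U.\tag{16}$$

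*Step 4: keeping the cuts.* We first show that $y_k(c_k+c_{k+1})\lesssim f$ for $1\le k<K$. If $y_k\le32f/U$, this follows from $F\lesssim U$. Otherwise put $u^*=32f/y_k$. By (11), $y(u^*)\le y_k/2$, so $u^*>u_k$.

If $u_{k+1}\le4u^*$, then (3) gives $c_k+c_{k+1}\le8u^*$. If not, moving cut $k$ to $u^*$ cannot reduce the cost, so

$$c_k+c_{k+1}\le u^*+y_ku_{k+1}/2\le u^*+\tfrac23c_{k+1}.$$

The claim follows in either case.

Now use the same cuts at $z_\varepsilon$. By (13), and because $L_0=1$ everywhere, the increases in class costs total $O(\varepsilon f)$. If $\varepsilon\ge768/R$, the classes in (12) lose at least half their cost. Then (14) gives $Rf\lesssim\varepsilon(F/W+f)$. Taking $\varepsilon=1$, or $\varepsilon=768/R$ on a tree, we obtain

$$\Gamma\gtrsim RW\ \text{ on any network},\qquad\Gamma\gtrsim R^2W\ \text{ on a tree}.\tag{17}$$

*Step 5: general networks.* The Cauchy–Schwarz inequality gives $(L_x(C)-\delta(x))^2\le2WC$. Distinguishing whether $u_k>gU/2$, and using (3), we find that

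$$u_{k+1}\le2u_k,\qquad\text{or}\qquad y_k\ge\frac1{8Wu_k}\ \text{ and }\ u_{k+1}\le u_k+\frac{c_{k+1}}{y_k}.\tag{18}$$

Thus $u_{k+1}\lesssim\Gamma Mu_k$. Also $u_1\lesssim F$. Therefore $RU\lesssim u_K\lesssim\Gamma^KfM^{K-1}$, and (16) gives $R\lesssim M^{K-1}$. By (16) and (17),

$$U\gtrsim R^KM\gtrsim R^{K+1/(K-1)}.$$

This is the upper bound of Theorem 2.

*Step 6: trees, first bound.* Keep the first $k$ cuts and regroup the remaining calls at $z_\varepsilon$. By (13) and (14), $c_{k+1}$ is at most a constant times the sum of $\varepsilon F$ and (15). This is trivially true for $\varepsilon>1$ as well. Optimizing over $\varepsilon$ gives

$$c_{k+1}\lesssim(\Gamma f^ry_kU)^{1/(r+1)}+\sqrt\Gamma f,\tag{19}$$

with the last term absent if $r=1$. Put $v_k=u_k/U$. By (16), (18) and (19),

$$v_1\lesssim\Gamma^{1-K},\qquad v_{k+1}\lesssim[\Gamma(Mv_k)^r]^{1/(r+1)}+\sqrt\Gamma Mv_k.$$

We claim that $R\lesssim M^{H_K-1}$. If $M^{H_K-1}\ge\sqrt\Gamma$, this follows from (17). Otherwise downward induction on $r$ gives

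$$v_{K-r}\lesssim\Gamma^{-r}M^{(r+1)(H_K-H_{r+1})}\qquad(0\le r<K).$$

Indeed, substituting this bound makes the first term of the recursion $\Gamma^{1-r}M^{r(H_K-H_r)}$. The second term is the first times $\Gamma^{-1/2}M^{H_K-H_r}\lesssim1$. At $r=0$ we obtain $R\lesssim g\lesssim M^{H_K-1}$. By (16) and (17),

$$U\gtrsim R^{2K}M\gtrsim R^{2K+1/(H_K-1)}.\tag{20}$$

*Step 7: trees, second bound.* Let $K\ge3$. We show that $y_{K-2}U\gtrsim F$. Choose $j$ with $c_j\ge F/K$, and let $\varepsilon$ be a small constant. Then $u_j<6U/\varepsilon$. Otherwise keeping all cuts at $z_\varepsilon$ would save $c_j/2$ and lose only $O(\varepsilon F)$, contrary to (14).

If $j\ge K-1$, then $F\lesssim y_{j-1}u_j\lesssim y_{K-2}U$, as required.

Let $j\le K-2$. We have $u_{j-1}\le u_j/4$, since otherwise (3) and (11) would give $c_j\lesssim f$. Insert a cut at $u_j/4$. The two resulting classes together cost at most $c_j/3+O(f)\le c_j/2$ at $x$. Delete cut $K-1$ and move to $z_\varepsilon$, where the merged last class costs at most $3y_{K-2}U/\varepsilon$. By (13) and (14),

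$$c_j/2\le O(\varepsilon F)+3y_{K-2}U/\varepsilon.$$

So again $y_{K-2}U\gtrsim F$.

Now (11) gives $v_{K-2}\lesssim1/\Gamma$. Next, (3) and (19) with $r=2$ give $v_{K-1}\lesssim\Gamma^{-1/3}$. Then (18) and (19) with $r=1$ give $R\lesssim v_K\lesssim\Gamma^{1/3}M^{1/2}$. By (16) and (17),

$$U\gtrsim\Gamma^{K-2/3}\cdot\Gamma^{2/3}f\gtrsim(R^2W)^{K-2/3}\,R^2/W\gtrsim R^{2K+2/3}.$$

Together with (20), this is the upper bound of Theorem 3. ■
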